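# A dimension-free convexity criterion for probability constraints with Student and related elliptical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study joint probability constraints in which the decision vector multiplies a correlated random matrix with arbitrary mean. The noise is a normal scale mixture whose log-scale is log-concave, a class containing the Gaussian, Student and symmetric generalized hyperbolic laws. Two numbers enter the criterion: a condition number $\chi\ge1$, measuring the departure of the covariance from a Kronecker product, and the elasticity $\mathcal E(p)$ of the one-dimensional tail at the safety level $p$. The feasible set is convex when $\mathcal E(p)\ge16\chi$, whatever the dimensions and the mean. It can be nonconvex when $\chi>2\mathcal E(p)+7$. For Gaussian laws, and for Student laws with at least one degree of freedom, convexity holds at every $p\ge1/2$ when $\chi\le1+1/400$. Within the class considered, every nondegenerate covariance admits a convexity threshold uniform in the mean and the right-hand side if and only if the noise has moments of all orders.

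**Keywords** Probability constraints · Eventual convexity · Elliptical distributions · Random technology matrix

**Mathematics Subject Classification** 90C15 · 90C25 · 60E15

## 1 Introduction

### 1.1 Probability constraints with random technology matrices

A basic model of stochastic programming is the constraint
$$\mathbb P[\Xi x\le\beta]\ge p,\tag{1}$$
where $\Xi$ is a random $k\times n$ matrix and $p$ is a safety level. Convexity of its feasible set is what allows a local method to certify a global solution. Prékopa's log-concavity theorem [18] does not provide it, because $\Xi x$ is not jointly convex in $(x,\Xi)$. One therefore looks for *eventual convexity*, that is, convexity for all $p$ above a threshold. For large systems, this threshold should not deteriorate with $k$ and $n$.

### 1.2 Known convexity results and contribution

For one Gaussian row the threshold is $1/2$ [13], and it cannot be lowered in general [9]. The same level suffices for Gaussian matrices whose covariance is a Kronecker product [18, Section 10.4]. Henrion and Strugarek [10] treat independent Gaussian rows, with a threshold depending on their means and covariances. Separable constraints with generalized hyperbolic noise are studied in [20].

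Van Ackooij and Malick [19] allow elliptical matrices with arbitrary covariance, and their method is refined in [14]. Their result for (1) requires a centered matrix and $\beta>0$. Its threshold depends on the dimension, and equals $\Phi(\sqrt{kn+1})$ in the Gaussian case. In a Student example they observe convexity down to about $p=1/2$, and they ask for lower certificates.

We remove the centering assumption and the dependence on the dimension, for normal scale mixtures with log-concave log-scale. The price is a condition number $\chi$ (Definition 1.1), which equals $1$ for Kronecker covariances. Let $\Psi$ and $\psi$ be the distribution function and density of one coordinate of the standardized noise. Its *tail elasticity* is
$$\mathcal E(p)=\frac{t\,\psi(t)}{1-p},\quad t=\Psi^{-1}(p),\qquad \mathcal E(1/2)=0.\tag{2}$$
For this class of laws we prove the following.

1. Convexity holds when $\mathcal E(p)\ge16\chi$. It can fail, already for a $2\times2$ matrix, when $\chi>2\mathcal E(p)+7$.
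2. For Gaussian laws and Student laws with $\nu\ge1$ degrees of freedom, the largest admissible $\chi-1$ is comparable to $1+\mathcal E(p)$ for all $p\in[1/2,1)$, with absolute constants. In particular, the threshold $1/2$ persists near Kronecker covariances.
3. If the noise has an infinite moment, as Student noise does, then some nondegenerate covariance admits no threshold uniform in the mean and the right-hand side. If all moments are finite, every nondegenerate covariance admits one.

The proof conditions on the scale of the mixture, whereas [19] conditions on the direction. At fixed scale we use the stochastic control approach to Brunn–Minkowski inequalities due to Borell [3] and Lehec [16]. Related Gaussian inequalities with several covariance matrices are studied in [17]. We also use Ehrhard's inequality, in the way Fogarty [8] uses it to compare covariances. Ehrhard's inequality was recently extended to Student laws [5, 11], but that extension concerns a fixed scatter matrix, while here the scatter moves with the decision.

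Section 2 collects one-dimensional estimates, and Section 3 proves a second-order inequality for probability functions. The main results are in Section 4. Section 5 applies them to (1).

### 1.3 Notation and standing assumptions

Throughout, $\xi=SZ$, where $Z$ is standard Gaussian in $\mathbb R^m$ and $S>0$ is independent of $Z$. We assume:

**(A)** $\log S$ is constant or has a log-concave density.

Let $L:\mathbb R^n\to\mathbb R^{k\times m}$ be affine and let $\mathcal K\subseteq\mathbb R^n\times\mathbb R^k$ be closed and convex. We set
$$\varphi(x)=\mathbb P[(x,L(x)\xi)\in\mathcal K],\qquad M(p)=\{x:\varphi(x)\ge p\}.$$
For (1), write $\Xi x=\bar\Xi x+L(x)\xi$, where $\bar\Xi$ is the center of $\Xi$ (its mean, when this exists), and take $\mathcal K=\{(x,y):\bar\Xi x+y\le\beta\}$. Let $\Sigma(x)=L(x)L(x)^{\mathsf T}$.

**Definition 1.1** Let $X\subseteq\mathbb R^n$ be convex and $\chi\ge1$. The map $L$ is *$\chi$-conditioned on $X$* if, for all $x,x'\in X$ with $L(x)\ne0$, the matrix $\Sigma(x)$ is invertible and there are $\tau\in\mathbb R$ and $\lambda\ge0$ such that
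$$\operatorname{Cov}\big(L(x')Z\mid L(x)Z\big)\succeq\lambda\Sigma(x),\qquad \operatorname{Cov}\big(L(x')Z-\tau L(x)Z\big)\preceq\chi\lambda\Sigma(x).$$

Proposition 5.1 bounds $\chi$ from the covariance of $\Xi$. We write $\gamma$ for the standard Gaussian measure, $\Phi$ for the normal distribution function, $\|\cdot\|$ for the operator norm, and $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$.

## 2 Normal scale mixtures and their tails

### 2.1 The tail elasticity

Normal scale mixtures are the elliptical families that can be defined consistently in all dimensions [7]. Assumption (A) holds whenever $\log S$ has density proportional to $\exp(ay-be^{2y}-ce^{-2y})$ with $b,c\ge0$. This covers the Student, Laplace and all other symmetric generalized hyperbolic laws.

**Lemma 2.1** *The function $\mathcal E$ is nondecreasing on $[1/2,1)$, and its limit at $1$ is the tail index $\nu^*=\sup\{a:\mathbb ES^a<\infty\}$. For $1/2\le p\le p'<1$,*
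$$\mathcal E(p')\le\mathcal E(p)+2\log\frac{1-p}{1-p'}.\tag{3}$$

*Proof* The variable $\log|\xi_1|=\log S+\log|Z_1|$ has a log-concave density, so its hazard rate is nondecreasing. This rate at $\log t$ is $\mathcal E(\Psi(t))$, which gives the first two claims.

The function
$$y\mapsto1-\Psi(\sqrt y)=\mathbb E\int_0^\infty\frac{e^{-(y+z)/(2S^2)}}{2S\sqrt{2\pi(y+z)}}\,dz$$
is a mixture of log-convex functions, hence log-convex. Thus $\mathcal E(\Psi(t))/t^2$ is nonincreasing, which reads $\frac d{dt}\mathcal E(\Psi(t))\le2\psi(t)/(1-\Psi(t))$. Integration gives (3). The case $p=1/2$ follows because $t\psi(t)=\mathbb E[(t/S)\Phi'(t/S)]\to0$ as $t\downarrow0$. □

### 2.2 Comparison with a half-space

We call $S$ *regular* if $-\log S$ has a density $f=e^{-v}$ supported on a compact interval $[u_-,u_+]$, on which $v$ is convex and $C^2$. Its distribution function is denoted by $F$. We call a regular $S$ *truncated Student* if $u_-<0<u_+$ and
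$$v(u)=\nu(e^{2u}/2-u)+\text{const},\qquad\nu\ge1.$$
In that case
$$v''-v'=\nu(1+e^{2u})\ge\max\{1,1+v'\},\qquad f(0)\ge0.48.\tag{4}$$
For the last bound, note that $f(0)\ge2(\nu/2)^{\nu/2}e^{-\nu/2}/\Gamma(\nu/2)$. This quantity increases with $\nu$ and exceeds $0.48$ at $\nu=1$.

Until the end of Section 3, $S$ is regular, and integrals without limits are over $[u_-,u_+]$. Let $K\subseteq\mathbb R^k$ be closed and convex, and set
$$G(u)=\gamma(e^uK),\quad T=\Phi^{-1}(G),\quad R=-\log G,\quad p=\int Gf,\quad\mathcal N=\int G'f.$$
Assume $1/2<p<1$. Then $0\in\operatorname{int}K$, by separation. Let $\rho$ be the distance from $0$ to the boundary of $K$. There is a unit vector $\theta$ with $K\subseteq\{y:\theta^{\mathsf T}y\le\rho\}$.

By Gaussian isoperimetry [2], enlarging a set by a distance $\varepsilon$ increases $\Phi^{-1}\circ\gamma$ by at least $\varepsilon$. Since $(1+\varepsilon)K$ contains the $\varepsilon\rho$-enlargement of $K$,
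$$T(u)\le\rho e^u\le T'(u).\tag{5}$$
The resulting bound $T'\ge T$ is the inequality of Landau and Shepp [15].

**Lemma 2.2** *We have $\mathcal N\ge(1-p)\mathcal E(p)$. Moreover, $f(u)/F(u)\ge\mathcal E(1-F(u))$ whenever $0<F(u)<1/2$.*

*Proof* We use a single-crossing argument, as in [12]. Let $\Delta$ have bounded variation and satisfy $\int\Delta f=0$, with $\Delta\le0$ to the left of an interior point $u_0$ and $\Delta\ge0$ to its right. Then
$$\int f\,d\Delta=[f\Delta]_{u_-}^{u_+}+\int\Delta\,(v'-v'(u_0))f\ge0.$$

For the first claim, take $\Delta(u)=G(u)-\Phi(te^u)$ with $t=\Psi^{-1}(p)$. It has the required sign pattern because $Te^{-u}$ is nondecreasing by (5). We obtain $\mathcal N\ge t\psi(t)$.

For the second claim at a point $u_0$, take $\Delta(u)=1_{u\ge u_0}-\Phi(te^u)$ with $1-\Psi(t)=F(u_0)$. We obtain $f(u_0)\ge t\psi(t)$. □

Three error terms will appear later:
$$\ell=\frac{\max\{-T,0\}\,\Phi'(T)}{G},\qquad\eta=\Phi(\rho e^u)-G,\qquad q=\max\{\tfrac12-G,0\}.$$

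**Lemma 2.3** *Pointwise, $\ell\le2R$, $G\ell\le q$, $G\ell^2\le3q$ and $\eta\le2G'+3q$. If $S$ is truncated Student, then $\int qf\le\mathcal N/0.48$.*

*Proof* If $T\ge0$, then $\ell=0$, and $\eta\le\rho e^u\Phi'(T)\le G'$ by (5).

Let $T<0$. Mills' bound gives $\ell\le1+T^2$, and $\Phi(T)\le\frac12e^{-T^2/2}$ gives $1+T^2\le2R$. Also $G\ell=|T|\Phi'(T)\le q$.

- If $T\ge-1$, then $\ell\le2$, so $G\ell^2\le2q$. Moreover $\eta\le\rho e^u\Phi'(0)+q\le e^{1/2}G'+q$.
- If $T<-1$, then $q>0.34$. Hence $G\ell^2\le(|T|+|T|^3)\Phi'(T)\le0.71\le3q$ and $\eta\le\frac12+q\le3q$.

For the last claim, note that
$$p-G(u)=\int G'(z)\big(1-F(z)-1_{z\le u}\big)\,dz\le\int_u^{u_+}G'(1-F).$$
Since $p>1/2$, this yields $\int qf\le\int G'F(1-F)$. The function $f\circ F^{-1}$ is concave, because its derivative is $-v'\circ F^{-1}$. So $f\ge f(0)\min\{F,1-F\}$, and (4) concludes. □

## 3 Second-order properties of probability functions

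We use the following rescaling identity repeatedly. For $\tau\in\mathbb R$, small $s$ and $s'=s/(1+\tau s)$,
$$(L+sD)z\in(1+cs)K-sb\iff\big(L+s'(D-\tau L)\big)z\in\big(1+(c-\tau)s'\big)K-s'b.\tag{6}$$

### 3.1 The Gaussian case

Here $K\subseteq\mathbb R^k$ is closed and convex with $0<\gamma(K)<1$.

**Lemma 3.1** *Let $\Gamma\in\mathbb R^{k\times k}$, $b\in\mathbb R^k$, $c\in\mathbb R$, and*
$$r(s)=-\log\mathbb P[(I+s\Gamma)Z\in(1+cs)K-sb].$$
*For every $y\in\mathbb R$,*
$$r''(0)\ge2y\,r'(0)-2\|\Gamma+yI\|^2\,r(0).$$
*If $K\subseteq\{z:\theta^{\mathsf T}z\le\rho\}$ with $|\theta|=1$ and $(\Gamma+yI)^{\mathsf T}\theta=0$, then the last factor $r(0)$ may be replaced by $r(0)+\log\Phi(\rho)$.*

*Proof* The function $r$ is smooth near $0$. By (6), $r(s)=\tilde r(s/(1-ys))$, where $\tilde r$ corresponds to the data $(\Gamma+yI,b,c+y)$. So $r''(0)=\tilde r''(0)+2yr'(0)$, and we may assume $y=0$.

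We use the Boué–Dupuis formula [4]. For a bounded Borel function $h$ and a standard Brownian motion $B$,
$$-\log\mathbb Ee^{-h(B_1)}=\inf_\alpha\mathbb E\Big[h\Big(B_1+\int_0^1\alpha_t\,dt\Big)+\frac12\int_0^1|\alpha_t|^2dt\Big],\tag{7}$$
where $\alpha$ ranges over progressively measurable square-integrable controls.

We first prove the second assertion. Fix a small $s$, and put $L_\pm=I\pm s\Gamma$, $K_\pm=(1\pm cs)K\mp sb$ and $\sigma=s^2\|\Gamma\|^2$. Given controls $\alpha_\pm$, let $\alpha_0=\frac12(L_+\alpha_++L_-\alpha_-)$. Since $\frac12(L_+L_+^{\mathsf T}+L_-L_-^{\mathsf T})=I+s^2\Gamma\Gamma^{\mathsf T}$,
$$\alpha_0^{\mathsf T}(I+s^2\Gamma\Gamma^{\mathsf T})^{-1}\alpha_0\le\tfrac12(|\alpha_+|^2+|\alpha_-|^2).$$
As $s^2\Gamma\Gamma^{\mathsf T}\preceq\sigma(I-\theta\theta^{\mathsf T})$, it follows that
$$|\alpha_0|^2+\sigma(\theta^{\mathsf T}\alpha_0)^2\le\tfrac{1+\sigma}2(|\alpha_+|^2+|\alpha_-|^2).\tag{8}$$
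The endpoints $z_i=B_1+\int_0^1\alpha_i$ satisfy $z_0=\frac12(L_+z_++L_-z_-)$, and $\frac12(K_++K_-)=K$. Therefore
$$1_{z_0\notin K}+\sigma1_{\theta^{\mathsf T}z_0>\rho}\le(1+\sigma)\big(1_{L_+z_+\notin K_+}+1_{L_-z_-\notin K_-}\big).\tag{9}$$

Add $j$ times (9) to half the time integral of (8), and take expectations. Bound the left side below by (7), used once with the control $\alpha_0$ and once with $\theta\theta^{\mathsf T}\alpha_0$. Minimize the right side over $\alpha_\pm$, again by (7). Letting $j\to\infty$ gives
$$r(0)-\sigma\log\Phi(\rho)\le\tfrac{1+\sigma}2\big(r(s)+r(-s)\big).$$
Expansion in $s$ proves the second assertion. The first follows from the same argument, using $s^2\Gamma\Gamma^{\mathsf T}\preceq\sigma I$ and omitting the terms involving $\theta$. □

**Lemma 3.2** *Let $J=-\nabla^2_y\gamma(K-y)|_{y=0}/\gamma(K)$, $T=\Phi^{-1}(\gamma(K))$ and $\ell=\max\{-T,0\}\Phi'(T)/\gamma(K)$. If $A$ is symmetric with $a_0I\preceq A\preceq a_1I$, then*
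$$\langle A,J\rangle\ge a_0\operatorname{tr}J-(a_1-a_0)\ell.$$

*Proof* By Ehrhard's inequality [6], $h(y)=\Phi^{-1}(\gamma(K-y))$ is concave. By isoperimetry it is $1$-Lipschitz. Hence
$$\gamma(K)J=\Phi'(T)\big(-\nabla^2h+T\,\nabla h\nabla h^{\mathsf T}\big)$$
gives $J\succeq-\ell\,\nabla h\nabla h^{\mathsf T}$, with $|\nabla h|\le1$. Take the inner product with $A-a_0I\succeq0$. □

### 3.2 Integration over the scale

Let $\Gamma$ be a $k\times k$ matrix with symmetric part $H$, let $W$ be symmetric, and consider, for small $s$,
$$\Sigma_s=(I+s\Gamma)(I+s\Gamma)^{\mathsf T}+s^2W,\qquad P(s)=\mathbb P[S\Sigma_s^{1/2}Z\in(1+cs)K-sb].\tag{10}$$
Assume $p=P(0)\in(1/2,1)$ and $P'(0)=0$.

Conditioning on $-\log S=u$, write $P(s)=\int e^{-R(u,s)}f(u)\,du$. At $s=0$ we keep the notation of Section 2.2, and we put
$$\omega=Gf,\qquad N=-R_u=G'/G\ge0.$$
Thus $\int N\omega=\mathcal N$. Since $\int R_s\omega=0$, there is a $C^2$ function $w$ with
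$$(\omega w)'=R_s\omega,\qquad w(u_\pm)=0.$$
The derivatives of $R$ in the direction $(w(u),1)$ are
$$\dot R=R_s+wR_u=w'-v'w,\qquad\ddot R=R_{ss}+2wR_{su}+w^2R_{uu}.$$
The first identity below is the second-variation formula behind local proofs of Prékopa's theorem; see [1].

**Lemma 3.3** *For every $u_1\in[u_-,u_+]$,*
$$-P''(0)=\int(\ddot R+w'^2+v''w^2)\,\omega,\tag{11}$$
$$\int_{u_-}^{u_1}(Nw^2+2w\dot R)\,\omega=(\omega w^2)(u_1)-\int_{u_-}^{u_1}v'w^2\omega,\tag{12}$$
$$\int(N|w|+\dot R\operatorname{sgn}w)\,\omega=0.\tag{13}$$

*Proof* We have $-P''(0)=\int(R_{ss}-R_s^2)\omega$ and $R_s=w'-(R_u+v')w$. Integration by parts gives two expressions:
$$\int R_s^2\omega=-\int wR_{su}\omega,\qquad\int R_s^2\omega=\int\big(w'^2+(R_{uu}+v'')w^2\big)\omega.$$
Twice the first minus the second yields (11). Identity (12) follows from
$$(\omega w^2)'=\big(2ww'+(N-v')w^2\big)\omega.\tag{14}$$
The integrand of (13) equals $R_s\omega\operatorname{sgn}w=|\omega w|'$ almost everywhere. □

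We next express $\ddot R$ through the Gaussian lemmas. Fix $u$ and freeze $w=w(u)$. Moving along $(u+ws,s)$ amounts to replacing $K,b$ by $e^uK,e^ub$ and using the covariance
$$e^{-2ws}\Sigma_s=\big(I+s(\Gamma-wI)\big)\big(I+s(\Gamma-wI)\big)^{\mathsf T}+s^2(W-2wH+w^2I)+O(s^3).$$
The derivative of a Gaussian probability in the covariance is half its Hessian in the mean. Let $J$ be the matrix of Lemma 3.2 for $e^uK$. Let $r$ be the function of Lemma 3.1 for the data $e^uK$, $e^ub$, $c$ and $\Gamma-wI$. Then
$$\operatorname{tr}J=N,\qquad\dot R=r'(0),\qquad\ddot R=r''(0)+\langle W-2wH,J\rangle+w^2N.\tag{15}$$

### 3.3 Concavity along tangent directions

**Theorem 3.1** *Let $S$ be regular and let $P$ be given by (10), with $p=P(0)\in(1/2,1)$ and $P'(0)=0$. Suppose that $\|\Gamma\|\le\delta$ and $\lambda I\preceq W\preceq(\lambda+\delta^2)I$, where $\lambda\ge0$.*

*(a) If $\mathcal E(p)\ge11$, or if $S$ is truncated Student, then*
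$$-P''(0)\ge(1-p)\big(\lambda\mathcal E(p)-16\delta^2\big).$$

*(b) If $S$ is truncated Student, then $-P''(0)\ge(\lambda-400\delta^2)\mathcal N$.*

*Proof of (a)* Insert in (15) Lemma 3.2, applied to $W$ and to $-2wH$, and Lemma 3.1. For any $y=y(u)$ we get
$$\ddot R\ge(\lambda-2\delta|w|+w^2)N-(\delta^2+4\delta|w|)\ell+2y\dot R-2(\delta+|y-w|)^2R.\tag{16}$$

*Step 1: choice of a cut.* We find $u_1$ such that $T\ge2$ on $(u_1,u_+]$ and
$$(\omega w^2)(u_1)+\int_{u_-}^{u_1}\big(w'^2+(v''-v')w^2\big)\omega\ \ge\ \int_{u_-}^{u_1}w^2\omega.\tag{17}$$
In the truncated Student case, take $u_1=u_+$ and use (4).

Otherwise, let $u_1$ be the first point where the increasing function $T$ is at least $2$, with $u_1=u_+$ if there is none. If $u_1=u_-$, then (17) is trivial, so suppose $u_1>u_-$. Since $1-\Phi(2)>1/44$, we have $F(u_1)\le44(1-p)$. By (3), $1-p\le\frac12e^{-11/2}$, so $F(u_1)<1/10$. Lemmas 2.1 and 2.2 give
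$$h:=f(u_1)/F(u_1)\ge11-2\log44>3.$$

For $u\le u_1$, log-concavity of $f$ gives $f(u)/F(u)\ge h$ and
$$v'(u)\le v'(u_1)\le\frac{f(u_1)}{1-F(u_1)}\le\frac h9.$$
As $G$ increases, $\int_{u_-}^u\omega\le G(u)F(u)\le\omega(u)/h$. Integrating by parts,
$$h\int_{u_-}^{u_1}w^2\omega\le(\omega w^2)(u_1)+\int_{u_-}^{u_1}(w^2+w'^2)\omega.$$
The left side of (17) is therefore at least $(8h/9-1)\int_{u_-}^{u_1}w^2\omega$. This proves (17).

*Step 2: integration.* In (16), choose
$$y=-\delta\operatorname{sgn}w+w\,1_{u\le u_1},$$
and substitute in (11). The terms $-2\delta(N|w|+\dot R\operatorname{sgn}w)$ integrate to zero by (13). The term $\lambda N$ contributes $\lambda\mathcal N$. We bound the remaining terms on each side of $u_1$.

On $[u_-,u_1]$, by (12) and (17), they contribute at least the $\omega$-integral of
$$w^2-4\delta|w|\ell-\delta^2\ell-8\delta^2R\ \ge\ -\delta^2(4\ell^2+\ell+8R)\ \ge\ -\delta^2(16R^2+10R).$$
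This is at least $-16\delta^2(e^R-1)$, because
$$16\Big(R+\frac{R^2}2+\frac{R^3}6\Big)-16R^2-10R=\tfrac23R(3-2R)^2\ge0.$$

On $(u_1,u_+]$ we have $\ell=0$. By (5) and Mills' bound,
$$N\ge T\Phi'(T)/G\ge T^2(1-G)/G\ge4R.$$
Dropping $w'^2+v''w^2\ge0$, the remaining terms are at least
$$\big(4w^2-2(2\delta+|w|)^2\big)R\ge-16\delta^2R\ge-16\delta^2(e^R-1).$$

Finally, $\int(e^R-1)\omega=1-p$. Hence $-P''(0)\ge\lambda\mathcal N-16\delta^2(1-p)$, and Lemma 2.2 gives (a).

*Proof of (b)* Near $p=1/2$ the quantity $\mathcal N$ can be small, so every error must be bounded by a multiple of it. To do so, we adapt the square root of $\Sigma_s$ to the nearest supporting half-space of $K$, whose normal is $\theta$.

Let $a=\theta^{\mathsf T}\Gamma\theta$ and $\Gamma_0=\Gamma-aI$. By (6), replacing $(\Gamma,c)$ by $(\Gamma_0,c-a)$ only reparametrizes $P$. It leaves $P''(0)$ unchanged, since $P'(0)=0$. Set
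$$g=\Gamma_0^{\mathsf T}\theta,\qquad\Gamma_1=\Gamma_0+g\theta^{\mathsf T}-\theta g^{\mathsf T},\qquad W_1=W+\Gamma_0\Gamma_0^{\mathsf T}-\Gamma_1\Gamma_1^{\mathsf T}.$$
The pairs $(\Gamma_0,W)$ and $(\Gamma_1,W_1)$ define the same $\Sigma_s$, and the common symmetric part $H$ of $\Gamma_0$ and $\Gamma_1$ has norm at most $2\delta$. Since $g\perp\theta$ and $a^2+|g|^2\le\delta^2$,
$$\Gamma_1^{\mathsf T}\theta=0,\qquad\|\Gamma_1\|^2\le(1+\sqrt2)^2\delta^2\le6\delta^2,\qquad(\lambda-6\delta^2)I\preceq W_1\preceq(\lambda+5\delta^2)I.$$

Apply (15) to $(\Gamma_1,W_1)$, together with Lemma 3.2 and the second assertion of Lemma 3.1 for $y=w$. Using $R+\log\Phi(\rho e^u)\le\eta/G$, we get
$$\ddot R\ge(\lambda-6\delta^2-4\delta|w|+w^2)N-(11\delta^2+8\delta|w|)\ell+2w\dot R-12\delta^2\eta/G.$$

Substitute in (11). By (12), the terms quadratic in $w$ add up to
$$\mathcal F=\int\big(w'^2+(v''-v')w^2\big)\omega.$$
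By (4), $\mathcal F\ge\int w^2\omega$. By (14) and (4),
$$\int Nw^2\omega=\int(v'w^2-2ww')\omega\le\int\big(w'^2+(1+v')w^2\big)\omega\le\mathcal F.$$
Thus $\mathcal F\ge\frac12\int(1+N)w^2\omega$. Now
$$\tfrac12Nw^2-4\delta|w|N\ge-8\delta^2N,\qquad\tfrac12w^2-8\delta|w|\ell\ge-32\delta^2\ell^2.$$
Consequently,
$$-P''(0)\ge(\lambda-14\delta^2)\mathcal N-\delta^2\int(11G\ell+32G\ell^2+12\eta)f.$$
By Lemma 2.3, the last integral is at most $24\mathcal N+143\int qf\le322\mathcal N$. This proves (b). □

## 4 Convexity of probability constraints

**Theorem 4.1 (Convexity criterion)** *Assume (A). Let $\mathcal K$ be closed and convex, let $L$ be $\chi$-conditioned on the convex set $X$, and let $p\in[1/2,1)$. Then $M(p)\cap X$ is convex in each of the following cases:*

*(i) $\mathcal E(p)\ge16\chi$;*

*(ii) $\xi$ is Gaussian, or Student with $\nu\ge1$, and $\mathcal E(p)>16(\chi-1)$;*

*(iii) $\xi$ is Gaussian, or Student with $\nu\ge1$, and $\chi\le1+1/400$.*

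*Proof* *Step 1: a smooth case.* Let $S$ be regular and $p\in(1/2,1)$. Let $Y_s=a_s+SL_sZ$, where $a_s$ and $L_s$ are affine in $s$, and $L_s$ has full row rank and is $\chi$-conditioned on $[0,1]$. Assume one of the following:

- $\mathcal E(p)\ge\max\{11,16(\chi-1)\}$;
- $S$ is truncated Student and $\chi-1\le\max\{\mathcal E(p)/16,1/400\}$.

Let $C$ be closed and convex with nonempty interior. We claim that if $\mathbb P[Y_s\in C]\ge p$ for $s=0$ and $s=1$, then the same holds on $[0,1]$.

We may assume that $C$ is not the whole space and, after a translation, that $0\in\operatorname{int}C$. The function $\Pi(\varrho,s)=\mathbb P[Y_s\in\varrho C]$ is smooth for $\varrho>0$ and tends to $1$ as $\varrho\to\infty$. Since $Y_s$ has a positive density, polar coordinates show that $\Pi_\varrho>0$.

Suppose that $\Pi(1,s)<p$ on a maximal interval $(s_1,s_2)$. On $[s_1,s_2]$, the equation $\Pi(Q(s),s)=p$ defines a smooth function $Q$, equal to $1$ at the endpoints and larger than $1$ inside. We show that $Q$ is convex, which is a contradiction.

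Fix $s_0\in(s_1,s_2)$ and let $P(s)=\Pi(Q(s_0)+sQ'(s_0),s_0+s)$. Then
$$P(0)=p,\qquad P'(0)=0,\qquad P''(0)=-\Pi_\varrho\,Q''(s_0).$$
With $K=Q(s_0)C-a_{s_0}$, $L=L_{s_0}$, $D=L_1-L_0$ and suitable $b,c$,
$$P(s)=\mathbb P[S(L+sD)Z\in(1+cs)K-sb].$$
A linear change of coordinates gives $LL^{\mathsf T}=I$. By (6), subtracting a multiple of $L$ from $D$, and adjusting $c$, leaves $P''(0)$ unchanged. By Definition 1.1, this multiple can be chosen so that, for some $\lambda\ge0$,
$$W:=D(I-L^{\mathsf T}L)D^{\mathsf T}\succeq\lambda I,\qquad DD^{\mathsf T}\preceq\chi\lambda I.$$
Put $\Gamma=DL^{\mathsf T}$. Then $\Gamma\Gamma^{\mathsf T}+W=DD^{\mathsf T}$, and $P$ has the form (10). Theorem 3.1 applies with $\delta^2=(\chi-1)\lambda$ and gives $P''(0)\le0$. Hence $Q''(s_0)\ge0$.

*Step 2: approximation.* Let $x_0,x_1\in M(p)\cap X$. Set $x_s=(1-s)x_0+sx_1$ and $L_s=L(x_s)$. If $L_s\equiv0$, the conclusion follows from convexity of $\mathcal K$, so assume otherwise.

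Fix $\varepsilon>0$, and let $C_\varepsilon$ be the closed $\varepsilon$-neighborhood of $\{(s,y):(x_s,y)\in\mathcal K\}$. The vector $L_s\xi$ is either zero or has a positive density. Hence there is $p'>p$ with
$$\mathbb P[(s,L_s\xi)\in\operatorname{int}C_\varepsilon]>p',\qquad s=0,1.$$

If $L_s$ does not vanish on $[0,1]$, put $L^j_s=L_s$. Otherwise $L_s=(s-s_0)D$ for some $s_0$ and some $D$ of full row rank. In that case put $L_s^j=(L_s,D/j)$, which has full row rank and is $1$-conditioned.

Choose regular scales $S_j$ converging in law to $S$. In case (i), convolve the law of $\log S$ with a narrow Gaussian and truncate. In cases (ii) and (iii), take truncated Student scales, with $\nu_j\to\infty$ if $\xi$ is Gaussian. Both $\Psi(t)$ and $t\psi(t)$ are expectations of bounded continuous functions of $t/S$, so the elasticities at $p'$ converge to $\mathcal E(p')\ge\mathcal E(p)$. For large $j$, the pair $(S_j,p')$ therefore satisfies the assumptions of Step 1.

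With $Z'$ an independent copy of $Z$, define
$$Y_s^j=\big(se_1+j^{-1}S_jL_s^jZ',\ S_jL_s^jZ\big),\qquad C=\{(y',y):(y'_1,y)\in C_\varepsilon\}.$$
The matrix $\operatorname{diag}(j^{-1}L_s^j,L_s^j)$ has full row rank and is $\chi$-conditioned. Moreover $Y_s^j$ converges in law to $(se_1,L_s\xi)$.

By the portmanteau theorem, $\mathbb P[Y_s^j\in C]\ge p'$ for $s=0,1$ and large $j$. Step 1 extends this to all $s\in[0,1]$. Since $C$ is closed, the limit satisfies $\mathbb P[(s,L_s\xi)\in C_\varepsilon]\ge p$. Letting $\varepsilon\downarrow0$ gives $\varphi(x_s)\ge p$. □

The next result shows that the linear relation between $\chi$ and $\mathcal E(p)$ is necessary for each law satisfying (A).

**Theorem 4.2 (Necessity)** *Assume (A). Let $p\in[1/2,1)$, $\delta^2\ge2\mathcal E(p)+6$ and $\chi>1+\delta^2$. Consider*
$$\Xi=\begin{pmatrix}\xi_1&\delta\xi_1+\xi_3-\mu\\ \xi_2&-\delta\xi_2+\xi_4+\mu\end{pmatrix}.\tag{18}$$
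*There are $\mu\in\mathbb R$, $\beta\in(0,\infty)^2$ and a segment $X\subset\mathbb R^2$ such that the associated map $L$ is $\chi$-conditioned on $X$ and $\{x\in X:\mathbb P[\Xi x\le\beta]\ge p\}$ is not convex.*

*Proof* Let $V(t_1,t_2)=\mathbb E[\Phi(t_1/S)\Phi(t_2/S)]$, and choose $t>0$ with $V(t,t)=p$. With $\tau=t/S$ and partial derivatives taken at $(t,t)$, put
$$a=\frac{t(V_{12}-V_{11})}{V_1}=\frac{\mathbb E[\tau^2\Phi'(\tau)^2+\tau^3\Phi'(\tau)\Phi(\tau)]}{\mathbb E[\tau\Phi'(\tau)\Phi(\tau)]}>0.$$
Since $\tau\Phi'(\tau)\le1/4$ and $1/2\le\Phi(\tau)\le1$, we have $a\le\frac12-2t\psi'(t)/\psi(t)$. Monotonicity of $\mathcal E$ gives $-t\psi'(t)/\psi(t)\le1+\mathcal E(\Psi(t))$. Also $(1-p)/2\le1-\Psi(t)\le1-p$. By (3),
$$a\le2\mathcal E(p)+\tfrac52+4\log2<\delta^2.$$

Take $y=-\delta/a$, $\mu=t(\delta+y)$, $\beta=(t,t)$ and $x=(1,s)$. Then $\varphi(x)=V(t_+,t_-)$, where
$$\frac{t_\pm}t=\frac{1\pm(\delta+y)s}{\sqrt{(1\pm\delta s)^2+s^2}}=1\pm ys-(\delta y+\tfrac12)s^2+O(s^3).$$
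Therefore
$$\varphi(1,s)=p+tV_1(-2\delta y-1-ay^2)s^2+o(s^2)=p+tV_1(\delta^2/a-1)s^2+o(s^2).$$
So $\varphi(1,\pm s_0)>p=\varphi(1,0)$ for small $s_0>0$.

At $s=0$, the two covariances of Definition 1.1 for the increment $(0,1)$ are $I$ and $(1+\delta^2)I$, and $\Sigma=I$. By continuity, $L$ is $\chi$-conditioned on $X=\{1\}\times[-s_0,s_0]$ when $s_0$ is small. Decreasing $\beta$ slightly makes the midpoint of $X$ infeasible and keeps its endpoints feasible. □

For a given law of $S$, let $\chi^*(p)$ be the supremum of those $\chi$ for which $M(p)\cap X$ is convex in every $\chi$-conditioned instance, in all dimensions. The two theorems give the following bounds.

**Corollary 4.1** *Under (A), if $\mathcal E(p)\ge16$, then*
$$\mathcal E(p)/16\le\chi^*(p)\le2\mathcal E(p)+7.$$
*For Gaussian laws and Student laws with $\nu\ge1$, and for every $p\in[1/2,1)$,*
$$\frac{1+\mathcal E(p)}{416}\le\chi^*(p)-1\le6\,(1+\mathcal E(p)).$$

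## 5 Applications and examples

### 5.1 Technology matrices with arbitrary mean

Let $\Xi=\bar\Xi+S\mathbf Z$, where $\bar\Xi$ is deterministic and $\mathbf Z$ is a centered Gaussian $k\times n$ matrix independent of $S$. Let $\mathbf C$ be the covariance of the stacked columns of $\mathbf Z$, and define $L$ by $\mathbf Zx=L(x)Z$.

**Proposition 5.1** *If $B\otimes A\preceq\mathbf C\preceq\kappa\,B\otimes A$ with $A\succ0$, $B\succeq0$ and $\kappa\ge1$, then $L$ is $\kappa^2$-conditioned on $\mathbb R^n$. When $\mathbf C\succ0$, one may take for $\kappa$ the ordinary condition number of $\mathbf C$.*

*Proof* Write $|x|_B^2=x^{\mathsf T}Bx$. Then $|x|_B^2A\preceq\Sigma(x)\preceq\kappa|x|_B^2A$, so $L(x)\ne0$ implies $|x|_B>0$ and $\Sigma(x)\succ0$. Choose $\tau$ so that $d=x'-\tau x$ satisfies $d^{\mathsf T}Bx=0$, and put $\lambda=|d|_B^2/(\kappa|x|_B^2)$. Then
$$\Sigma(d)\preceq\kappa|d|_B^2A\preceq\kappa^2\lambda\Sigma(x).$$
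For $y\in\mathbb R^k$, the conditional variance of $y^{\mathsf T}\mathbf Zx'$ given $\mathbf Zx$ is
$$\min_{y'}\,(d\otimes y-x\otimes y')^{\mathsf T}\mathbf C\,(d\otimes y-x\otimes y')\ge|d|_B^2\,y^{\mathsf T}Ay\ge\lambda\,y^{\mathsf T}\Sigma(x)y.\qquad\square$$

**Corollary 5.1 (Moment dichotomy)** *Assume (A).*

*(a) Suppose that $S$ has finite moments of all positive orders. For every $\mathbf C\succ0$ there is $p^*<1$, depending only on the law of $S$ and the condition number of $\mathbf C$, such that (1) defines a convex set for all $p\in[p^*,1)$, all $\bar\Xi$ and all $\beta$.*

*(b) Suppose that $S$ has an infinite moment of positive order. There is $\mathbf C\succ0$, with $k=n=2$, such that for every $p\in[1/2,1)$ some $\bar\Xi$ and some $\beta>0$ make the feasible set of (1) nonconvex.*

*Proof* In case (a), $\mathcal E(p)\to\infty$ by Lemma 2.1, so Theorem 4.1(i) and Proposition 5.1 apply. In case (b), $\mathcal E\le\nu^*<\infty$. Use (18) with $\delta^2=2\nu^*+6$. □

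In particular, the thresholds of [19] for centered Student matrices have no analogue that is valid for all covariances and uniform in the mean and the right-hand side. The data in (b) depend on $p$, so thresholds depending on these data are not excluded.

### 5.2 Explicit thresholds

*Example 5.1 (Gaussian matrices)* Mills' bound gives $\mathcal E(p)>t^2$ for $t=\Phi^{-1}(p)>0$. A $\chi$-conditioned constraint is therefore convex for
$$p\ge\Phi\big(4\sqrt{\chi-1}\big).$$
For $\chi=5/4$ this level is $\Phi(2)\approx0.977$, for every size and every mean. For a centered $10\times10$ matrix, the certificate of [19] needs no conditioning assumption but requires $1-p<10^{-23}$.

*Example 5.2 (Student matrices)* The derivative of $\psi(t)(\nu+t^2)/(\nu t)$ is $-\psi(t)(1+t^{-2})$. Integrating over $[t,\infty)$ gives $\mathcal E(p)\ge\nu t^2/(\nu+t^2)$. If $\nu\ge1$ and $a:=16(\chi-1)<\nu$, a $\chi$-conditioned constraint is therefore convex for
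$$p>\Psi\Big(\sqrt{\frac{a\nu}{\nu-a}}\Big).$$
For $\nu=8$ and $\chi=5/4$, this covers all $p\in[0.99,1)$.

Since $\mathcal K$ is an arbitrary closed convex set, the same thresholds hold for second-order cone and semidefinite constraints on $\Xi x$.

## 6 Conclusions

For normal scale mixtures with log-concave log-scale, convexity of a $\chi$-conditioned probability constraint can be certified by comparing $\chi$ with a one-dimensional tail elasticity. The comparison is sharp up to absolute constants when $\mathcal E(p)\ge16$. For Gaussian laws and Student laws with $\nu\ge1$, it is sharp in this sense at every level $p\ge1/2$.

The constants have not been optimized, and the numerical example of [19] is too far from a Kronecker product to be covered by them. Sharpness refers to the quantity $\chi$ on the decision set $X$. In terms of the global factor $\kappa$ of Proposition 5.1, the matrix (18) has $\kappa\le4(1+\delta^2)$. For large elasticity, the critical $\kappa$ therefore lies between the orders $\sqrt{\mathcal E(p)}$ and $\mathcal E(p)$, and its exact order is not determined here. Elliptical laws outside (A) are not treated.
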